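# The sharp noise-folding threshold and optimal penalties in multi-penalty regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise that enters a sparse signal before compressed measurements are taken is commonly said to be amplified in variance by the undersampling factor $N/m$. Naumova and Peter observed numerically that a second penalty term, which models this noise, improves support recovery. We determine exactly how much can be gained, for Gaussian measurements with $m$ proportional to $N$, bounded independent noise, and sparsity $o(N/\log N)$. First, we find the sharp amplitude threshold for exact support recovery by global minimizers of multi-penalty functionals. This covers every $\ell_p$ penalty on the signal, $0\le p\le 1$, and a general class of convex penalties on the noise. Second, for even log-concave noise, such as uniform noise, we find the sharp threshold over all decoders. It lies strictly below the classical folding level, and convex multi-penalty functionals with explicit noise penalties reach it. Mono-penalty regularization cannot go below the folding level. Finally, we show that the best $\ell_q$ noise penalty depends on the sampling rate: the ranking found in the experiments holds under strong undersampling and is reversed under mild undersampling.

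## 1 Introduction

A sparse signal is often already noisy when it is measured. The data then take the form

$$y=T(u^\dagger+v^\dagger)+\xi, \tag{1}$$

where $T\in\mathbb R^{m\times N}$, the signal $u^\dagger$ has $k$ nonzero entries, $v^\dagger$ is the noise on the signal, and $\xi$ is measurement noise. We want to recover the support $\Gamma$ of $u^\dagger$ exactly.

We let $T$ have independent $\mathcal N(0,1/m)$ entries, with $m/N\to\delta\in(0,1)$. The entries of $v^\dagger$ are independent copies of a bounded centered variable $V$ of variance $\sigma^2>0$, and $\xi\sim\mathcal N(0,\Delta I)$ with $\Delta\ge0$. The experiments of Naumova and Peter [1] correspond to uniform $V$ and $\Delta=0$.

In white Gaussian noise of level $\tau$, the critical size of the nonzero entries is $\tau a_N$ [9], where

$$a_N=\sqrt{2\log N}+\sqrt{2\log k}.$$

If $Tv^\dagger+\xi$ is treated as white noise unrelated to $T$, its level is given by

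$$\tau_{\rm fold}^2=\Delta+\sigma^2/\delta .$$

The factor $1/\delta\approx N/m$ is known as noise folding [3].

A simple example shows that this picture is incomplete. If $m=N$, $\Delta=0$ and $|V|\le\eta$, one can invert $T$. Entries larger than $2\eta$ are then identified without error, although $\tau_{\rm fold}a_N\to\infty$. The decoder knows the matrix through which the noise has passed, and it can use the shape of the noise distribution. The question is how much of this advantage survives when $m<N$.

Multi-penalty regularization tries to use the advantage by estimating both components. We study the functionals

$$J(u,v)=\tfrac12\|T(u+v)-y\|^2+\alpha\|u\|_p^p+\sum_{j=1}^N\rho(v_j),\qquad 0\le p\le1. \tag{2}$$

Up to a factor two in the parameters, the functional of [1] has $\rho(t)=\beta|t|^q+\varepsilon t^2$. It outperformed mono-penalty regularization in the experiments reported there. In support recovery, $q=2$ ranked first, then $q=4$, then $q=\infty$, even though the noise was uniform.

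For $k=o(N/\log N)$ we prove the following.

- **The threshold of each functional** (Theorem 1). Global minimizers of (2) recover $\Gamma$ above the amplitude $\tau_\rho a_N$ and fail below it for every $\alpha$. The number $\tau_\rho$ solves a scalar system and does not depend on $p$.
- **The threshold of the problem** (Theorem 2). Let $V$ have an even log-concave density, and let $\operatorname{mmse}(\tau)$ be the least mean square error for estimating $V$ in Gaussian noise of level $\tau$. Define $\tau_*>0$ by
$$\tau_*^2=\Delta+\operatorname{mmse}(\tau_*)/\delta. \tag{3}$$
Below the amplitude $\tau_*a_N$ every decoder fails. Above it, (2) succeeds with an explicit $\rho$, already in the convex case $p=1$.
- **The comparison of methods** (Theorem 3 and Proposition 3). Mono-penalty regularization fails below $\tau_{\rm fold}a_N$. For $\Delta=0$, the choice $q=2$ replaces the folding factor $N/m$ by $N/m-1$. This is asymptotically optimal as $\delta\to0$. For uniform noise it loses an unbounded factor as $\delta\to1$.

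In terms of measurements, signals of amplitude $Aa_N$ with $A^2>\Delta$ can be recovered if $\delta>\operatorname{mmse}(A)/(A^2-\Delta)$, and cannot be recovered if the reverse strict inequality holds.

For Gaussian noise on the signal, Aeron, Saligrama and Zhao [2] gave necessary conditions for support recovery up to constants. Arias-Castro and Eldar [3] derived the factor $N/m$ by whitening. Artina, Fornasier and Peter [4] proposed decoders that damp the folding. For $p=1$ and $q=2$, Grasmair and Naumova [5] gave deterministic conditions for support recovery, and [6] treats the parameter choice. The same estimator is called lava in statistics [8]. Kereta, Maly and Naumova [7] study algorithms for $p<1$, restricting to $q=2$ on the strength of the experiments in [1]. Sharp constants for exact recovery are known in several regimes when the noise is Gaussian and independent of the design [9–11]. To our knowledge, none was known for bounded folded noise. In genetics, modelling a non-Gaussian background is used in practice to gain detection power [20].

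Equation (3) is familiar from the theory of the mean square error in random linear estimation [12–14]. Designing a penalty whose proximal map is a posterior mean is also an existing idea [15–17]. In particular, Celentano and Montanari [17] identified the role of log-concavity in the optimality of convex penalties. Those results concern averages over the components, and are unaffected by $o(N)$ errors in the support. Leave-one-out and debiasing methods [18, 19] describe individual components of convex estimators. Here we need all $N$ components at once, out to $\sqrt{\log N}$ standard deviations, for non-convex functionals and for the likelihood itself.

Two arguments provide this. For the minimizers, we combine a lemma of Schechtman [21] with a small block of typical components that absorbs changes of norm. For the lower bound, we show that shifts of the folded noise along a random column have nearly Gaussian likelihood ratios, and we compute the Fisher information.

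Section 2 defines the effective noise levels and constructs the optimal penalties. Section 3 analyzes the minimizers of (2), and Section 4 proves the lower bound for all decoders. Section 5 compares the methods and gives a guideline for the parameters.

## 2 Effective noise levels and new thresholding operators

### 2.1 Notation

Throughout, $N\to\infty$, $L=\log N$ and $1\le k=o(N/L)$. The variables $T$, $v^\dagger$, $\xi$ are independent. We write $t_j$ for the columns of $T$, $T_B$ for the submatrix with columns in $B$, and $\|\cdot\|$ for the Euclidean or operator norm. We set $|t|^0=\mathbf 1_{t\neq0}$, so that $|\cdot|^p$ is subadditive for $0\le p\le1$. The variable $G$ is standard normal and independent of $V$.

Let $\Sigma(A)$ be the set of vectors with exactly $k$ nonzero entries, each of modulus at least $Aa_N$. We call $Aa_N\mathbf 1_\Gamma$ a *flat* signal.

"With high probability" (w.h.p.) means with probability tending to one. For random quantities, $o(\cdot)$ is understood in probability, uniformly over the indices under discussion. Constants $c,C$ do not depend on $N$. We use the standard facts [23, 24] that w.h.p. $\|T\|\le C$, $\max_j\|t_j\|^2\le2$, $\|\xi\|\le C\sqrt N$, and, for some $c_1>0$,

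$$\|Td\|\ge\tfrac12\|d\|\quad\text{whenever }\|d\|_0\le c_1N. \tag{4}$$

A penalty $\rho:\mathbb R\to[0,\infty]$ is *admissible* if it has the following properties:

- it is even, convex, lower semicontinuous and finite near zero, with $\rho(0)=0$;
- $\rho(t)/t^2$ has a limit $\rho_\infty\in(0,\infty]$ as $t\to\infty$;
- for some $c_0>0$ and $\nu\ge2$,
$$\rho(t')\ge\rho(t)+z(t'-t)+c_0|t'-t|^\nu\quad\text{for all }t,t'\text{ and }z\in\partial\rho(t). \tag{5}$$

Examples are $\beta|t|^q+\varepsilon t^2$ with $2\le q<\infty$, $\beta>0$, $\varepsilon\ge0$. Another is $\varepsilon t^2$, $\varepsilon>0$, restricted to an interval $[-b,b]$; this is the constrained form of the case $q=\infty$.

Write $R(v)=\sum_j\rho(v_j)$ and $\operatorname{prox}_\rho(x)=\arg\min_t\{\frac12(x-t)^2+\rho(t)\}$. Minimizers of $J$ exist. This follows from coercivity if $p\alpha>0$, and otherwise by minimizing over each coordinate subspace for $u$.

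Some results need the following assumption, which is stated whenever it is used:

**(LC)** $V$ has an even log-concave density.

### 2.2 Preliminary lemmas

With $S=\operatorname{prox}_{\rho/\kappa}$, consider the system

$$\delta(\tau^2-\Delta)=\mathbb E\big(S(V+\tau G)-V\big)^2,\qquad \delta(1-\kappa)=\mathbb E\,S'(V+\tau G). \tag{6}$$

We solve it through a convex problem in $L^2$, a device also used in [27].

**Lemma 1.** *For admissible $\rho$, system (6) has exactly one solution $(\tau_\rho,\kappa_\rho)\in(0,\infty)^2$.*

*Proof.* For square integrable functions $H$ of $(V,G)$, put

$$\mathcal A(H)=(\mathbb EH^2+\delta\Delta)^{1/2}+\delta^{-1/2}\mathbb E[GH],\qquad \mathcal L(H)=\tfrac12\mathcal A(H)_+^2+\mathbb E\rho(V-H).$$

The functional $\mathcal L$ is strictly convex, lower semicontinuous and coercive, so it has a unique minimizer $H$.

Suppose $\mathcal A(H)\le0$. Then $H\ne V$. Replacing $H$ by $H+t(V-H)$ raises the first term by $O(t^2)$ and lowers the second by at least $t\,\mathbb E\rho(V-H)>0$. This is impossible, so $\mathcal A(H)>0$.

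Set $\tau^2=\Delta+\mathbb EH^2/\delta>0$ and $\kappa=\mathcal A(H)/(\sqrt\delta\,\tau)$. The first term of $\mathcal L$ has gradient $\kappa(H+\tau G)$ at $H$. Optimality therefore means $\kappa(H+\tau G)\in\partial\rho(V-H)$, that is,

$$H=V-S(V+\tau G). \tag{7}$$

Gaussian integration by parts gives $\mathbb E[GH]=-\tau\,\mathbb ES'$, and (6) follows. Conversely, any solution of (6) defines through (7) a minimizer of $\mathcal L$, which determines $\tau$ and $\kappa$. ∎

Put $\pi_\tau(x)=\mathbb E[V\mid V+\tau G=x]$, so that $\operatorname{mmse}(\tau)=\mathbb E(\pi_\tau(V+\tau G)-V)^2$. Let

$$\Theta(s)=s\big(\Delta+\operatorname{mmse}(s^{-1/2})/\delta\big).$$

**Lemma 2.** *If $V$ has a log-concave density, not necessarily of bounded support, then $0<\pi_\tau'\le1$ and $\Theta$ is continuous and nondecreasing. If $V$ is also bounded, then $\Theta$ is strictly increasing and (3) has a unique positive solution. It satisfies $\tau_*<\tau_{\rm fold}$.*

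*Proof.* Let $s=\tau^{-2}$ and $\mathcal V=\operatorname{Var}(V\mid V+\tau G)$. Differentiation gives $\pi_\tau'=s\mathcal V$. The Brascamp–Lieb inequality [26] gives $s\mathcal V\le1$. By [25], the derivative of $\mathbb E\mathcal V$ with respect to $s$ is $-\mathbb E\mathcal V^2$. Hence

$$\frac{d}{ds}\,(s\,\mathbb E\mathcal V)=\mathbb E[\mathcal V(1-s\mathcal V)]\ge0.$$

If $V$ is bounded, so is $\pi_\tau$. Then $\pi_\tau'\not\equiv1$ and the inequality is strict.

As $s\to\infty$, the posterior rescaled by $\tau$ tends to a standard normal law, with its moments, because the density of $V$ is bounded and is continuous inside its support. Thus $s\,\mathbb E\mathcal V\to1$. Since $\Theta(0+)=0$ and $\delta<1$, the equation $\Theta(s)=1$ has one root. Finally, $\operatorname{mmse}<\sigma^2$ gives $\tau_*<\tau_{\rm fold}$. ∎

### 2.3 Thresholding operators adapted to the noise

Under (LC), the first equation of (6) implies $\tau_\rho\ge\tau_*$. We can come arbitrarily close to $\tau_*$ by using a slightly damped posterior mean as the thresholding function for $v$.

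**Proposition 1.** *Assume (LC), and let $\tau_*<\tau<\tau_{\rm fold}$. Define $\epsilon\in(0,1)$, $S$ and $\kappa$ by*

$$\epsilon^2=\frac{\delta(\tau^2-\Delta)-\operatorname{mmse}(\tau)}{\sigma^2-\operatorname{mmse}(\tau)},\qquad S=(1-\epsilon)\pi_\tau,\qquad \kappa=1-\frac{(1-\epsilon)\operatorname{mmse}(\tau)}{\delta\tau^2}.$$

*Let*

$$\rho(t)=\kappa\int_0^t\big(S^{-1}(x)-x\big)\,dx \tag{8}$$

*on the closure of the range of $S$, and $\rho=\infty$ elsewhere. Then $\rho$ is admissible and $\tau_\rho=\tau$.*

*Proof.* By Lemma 2, $\Theta(\tau^{-2})<1$. Together with $\tau<\tau_{\rm fold}$, this gives $0<\epsilon<1$ and $\kappa>0$. The function $S$ is odd and bounded, with $0<S'\le1-\epsilon$. So $\rho$ is even and strongly convex, $\rho_\infty=\infty$, and $\operatorname{prox}_{\rho/\kappa}=S$. Orthogonality gives

$$\mathbb E\big(S(V+\tau G)-V\big)^2=\operatorname{mmse}(\tau)+\epsilon^2\big(\sigma^2-\operatorname{mmse}(\tau)\big).$$

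Also $\mathbb E\pi_\tau'=\operatorname{mmse}(\tau)/\tau^2$. Hence (6) holds. ∎

The scalar problem for $u$ is as follows. Define $\bar\kappa\in(0,1]$ by $1/\bar\kappa=1/\kappa_\rho+1/(2\rho_\infty)$, and set

$$Q_Y(t)=\frac{\bar\kappa}2(Y-t)^2+\alpha|t|^p,\qquad \vartheta=\inf_{t>0}\Big(\frac t2+\frac{\alpha t^{p-1}}{\bar\kappa}\Big)=c_p\Big(\frac\alpha{\bar\kappa}\Big)^{1/(2-p)}.$$

Here $c_p>0$ depends only on $p$, and $\vartheta$ is the threshold of the usual $\ell_p$ thresholding function. We have

$$Q_Y(t)-Q_Y(0)\ge\bar\kappa|t|(\vartheta-|Y|),\qquad Q_Y(0)-\min Q_Y\ge\frac{\bar\kappa}2(|Y|-\vartheta)_+^2. \tag{9}$$

The first inequality follows from the definition of $\vartheta$. For the second, evaluate $Q_Y$ at $\operatorname{sgn}(Y)(t_0+|Y|-\vartheta)$, where $t_0\ge0$ is the point at which the infimum is attained or approached.

## 3 Support recovery by the minimizers of $J$

In this section $\rho$ is admissible, $(\tau,\kappa)=(\tau_\rho,\kappa_\rho)$, and $H$ is given by (7). Assumption (LC) is not needed.

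**Theorem 1.** *Let $0\le p\le1$.*

1. *Let $\tau<A'<A$, and choose $\alpha$ so that $\vartheta=A'\sqrt{2L}$. For every sequence $u^\dagger\in\Sigma(A)$, w.h.p. every global minimizer $(\hat u,\hat v)$ of $J$ has $\operatorname{supp}\hat u=\Gamma$.*
2. *Let $0<A<\tau$ and $u^\dagger=Aa_N\mathbf 1_\Gamma$. Then w.h.p. there is no $\alpha\ge0$ for which a global minimizer has $\operatorname{supp}\hat u=\Gamma$.*

We first extract Gaussian variables from the problem without signal. We then show that every component of a minimizer nearly solves a scalar problem driven by one of these variables.

### 3.1 The problem without signal

Let $v^0$ minimize $\frac12\|T(v^\dagger-v)+\xi\|^2+R(v)$. Put $h^0=v^\dagger-v^0$ and $r=Th^0+\xi$. Then $T^\top r\in\partial R(v^0)$. For arbitrary $(u,v)$, with $d=u^\dagger-u$ and $w=v-v^0$, condition (5) gives

$$J(u,v)-J(u^\dagger,v^0)\ge\langle r,Td\rangle+\tfrac12\|T(d-w)\|^2+c_0\|w\|_\nu^\nu+\alpha\big(\|u\|_p^p-\|u^\dagger\|_p^p\big), \tag{10}$$

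with equality if $w=0$.

We use the convex Gaussian min-max theorem [22]. Let the matrix $\mathbf X$ and the vectors $\mathbf g,\mathbf g'$ have independent standard normal entries, and let $\Psi$ be continuous on a product of compact sets. Over these sets define

$$\Phi_1=\min_x\max_z\,\{\langle z,\mathbf Xx\rangle+\Psi(x,z)\},\qquad \Phi_2=\min_x\max_z\,\{\|x\|\langle\mathbf g',z\rangle+\|z\|\langle\mathbf g,x\rangle+\Psi(x,z)\}.$$

Then $\mathbb P(\Phi_1<t)\le2\,\mathbb P(\Phi_2\le t)$ for all $t$. If the sets are convex and $\Psi$ is convex-concave, then also $\mathbb P(\Phi_1>t)\le2\,\mathbb P(\Phi_2\ge t)$.

**Lemma 3.** *In probability, $\|r\|/\sqrt m\to\kappa\tau$, and the empirical distribution of $h^0$ tends to the law of $H$ in the Wasserstein distance $W_2$.*

*Proof.* Condition on $v^\dagger$. For a large constant $K>\mathcal L(H)$, comparison with $v=0$ shows that w.h.p. $h^0$ lies in

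$$\mathcal C=\{h:R(v^\dagger-h)\le KN\}.$$

This set is compact and convex. On it $\|h\|\le C\sqrt N$, and $R(v^\dagger-h)$ is continuous. Write $Th+\xi=\mathbf Xx$ with $x=(h/\sqrt m,\sqrt\Delta)$. W.h.p., on all of $\mathcal C$, the term $\frac12\|\mathbf Xx\|^2$ is the maximum of $\langle z,\mathbf Xx\rangle-\frac12\|z\|^2$ over $\|z\|\le C'\sqrt N$. After maximization in $z$, the objective of $\Phi_2$ equals, up to $o(N)$ on $\mathcal C$,

$$\mathcal L_N(h)=\tfrac12\Big(\sqrt{\|h\|^2+m\Delta}+\langle\mathbf g,h\rangle/\sqrt m\Big)_+^2+R(v^\dagger-h).$$

Let $h_j^*=v_j^\dagger-S(v_j^\dagger+\tau\mathbf g_j)$. By (6) and the law of large numbers, $\mathcal L_N(h^*)=N\mathcal L(H)+o(N)$, and $\mathcal L_N$ has a subgradient of norm $o(\sqrt N)$ at $h^*$. By (5),

$$\mathcal L_N(h)\ge N\mathcal L(H)+c_0\|h-h^*\|_\nu^\nu-o(N)\qquad(h\in\mathcal C).$$

So every $h$ with $\mathcal L_N(h)\le N\mathcal L(H)+o(N)$ is within $o(\sqrt N)$ of $h^*$. Its empirical law and its first term in $\mathcal L_N/N$ have the same limits as those of $h^*$. The same then holds for its second term.

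Fix $\zeta>0$. Consider the compact set of $h\in\mathcal C$ whose empirical law is at distance at least $\zeta$ from the law of $H$, or for which $|R(v^\dagger-h)/N-\mathbb E\rho(V-H)|\ge\zeta$. On this set $\mathcal L_N\ge N(\mathcal L(H)+c)$ w.h.p. Apply the first comparison inequality to this set and the second to $\mathcal C$. It follows that w.h.p. $h^0$ lies outside the set, and that the minimal value is $N\mathcal L(H)+o(N)$. Subtracting $R(v^0)$ gives $\|r\|^2/N\to\mathcal A(H)^2=\delta\kappa^2\tau^2$. ∎

For a set $B$ of indices, define

$$E_B(z)=\min_{v\in\mathbb R^{B^c}}\Big\{\tfrac12\|z+\xi+T_{B^c}(v^\dagger_{B^c}-v)\|^2+R(v)\Big\},\qquad r_B=\nabla E_B(0).$$

As a Moreau envelope, $E_B$ is convex with a 1-Lipschitz gradient, and this gradient is the optimal residual. The function $E_B$ does not involve $T_B$. Therefore

$$G_j^B=\sqrt m\,\langle t_j,r_B\rangle/\|r_B\|,\qquad j\in B,$$

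are independent standard normal variables, independent of $v^\dagger$. (If $r_B=0$, use a fixed unit vector.) Write $G_j=G_j^{\{j\}}$.

**Lemma 4.**

1. *W.h.p. $|h_j^0|+|\langle t_j,r\rangle|\le C(1+|G_j|)$ for all $j$.*
2. *Fix at most $N^2$ sets $B$, each of size at most $N/L^3$. Uniformly over these sets and $j\in B$, we have $\|r_B\|/\sqrt m=\kappa\tau+o(1)$ and $G_j^B=G_j+o(1)$.*
3. *For any deterministic nonempty index set $B$, both $\max_B|G_j|$ and $-\min_BG_j$ equal $\sqrt{2\log|B|}+o(\sqrt L)$.*

*Proof.* Testing with $v=0$ gives $\|r_{\{j\}}\|^2\le2E_{\{j\}}(0)\le Cm$. Hence

$$|\langle t_j,\nabla E_{\{j\}}(st_j)\rangle|\le C|G_j|+2|s|.$$

The number $v_j^0$ minimizes $t\mapsto E_{\{j\}}((v_j^\dagger-t)t_j)+\rho(t)$. Comparison with $t=0$ and convexity give

$$c_0|v_j^0|^\nu\le\rho(v_j^0)\le C(1+|G_j|)|v_j^0|.$$

Since $r=\nabla E_B(T_Bh_B^0)$ for every $B$, part 1 follows.

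W.h.p. $\max_j|G_j|\le2\sqrt L$. For $|B|\le N/L^3$ we therefore have $\|r-r_B\|\le\|T_Bh_B^0\|\le C\sqrt N/L$, and Lemma 3 gives the first claim of part 2. The unit vectors that define $G_j^B$ and $G_j$ thus differ by $O(1/L)$, and they are independent of $t_j$. A union bound gives $|G_j^B-G_j|\le C/\sqrt L$.

The upper bounds in part 3 follow from a union bound. For the lower bounds, apply part 2 to a subset $B'\subset B$ of size $\min(|B|,\lfloor N/L^3\rfloor)$, and use the independence of the $G_j^{B'}$. ∎

### 3.2 Decoupling of the components

The next lemma is a local form of Schechtman's argument for Dvoretzky's theorem [21]. It requires no convexity.

**Lemma 5.** *Let $L\le n\le m$, and let $X\in\mathbb R^{m\times(n+1)}$ have independent $\mathcal N(0,1/m)$ entries. Let $F:\mathbb R^m\to\mathbb R$ be $M$-Lipschitz, and fix $K_0\ge1$. With probability at least $1-N^{-10}$,*

$$|F(Xh)-F(Xh')|\le CK_0Mn/\sqrt m$$

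*for all $h=(h_0,\bar h)\in\mathbb R\times\mathbb R^n$ and $h'$ such that $\|h\|=\|h'\|\le N$, $\|\bar h\|\le K_0\sqrt n$ and $\|h-h'\|\le K_0\sqrt n$.*

*Proof.* If $\|h\|=\|h'\|$, then $X(h+h')$ and $X(h-h')$ are independent. Given the first vector, $F(Xh)-F(Xh')$ is an odd $M$-Lipschitz function of the second. So on each sphere, $F(Xh)$ has sub-Gaussian increments with parameter $M\|h-h'\|/\sqrt m$.

On the sphere of radius $\varrho$, each pair in the statement lies within distance $3K_0\sqrt n$ of one of the poles $(\pm\varrho,0)$. Dudley's tail bound [23, Theorem 8.1.6] bounds the oscillation on such a cap by $CK_0M\sqrt{n/m}\,(\sqrt n+s)$, with probability at least $1-2e^{-s^2}$. Take $s=4\sqrt L$ and a union bound over $\varrho\in N^{-1}\mathbb Z\cap[0,N]$. Rounding the radius down costs at most $2M\|X\|/N$, and $\|X\|\le C$ except with exponentially small probability. ∎

Set

$$Y_j=u_j^\dagger+\tau G_j.$$

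The following proposition says that the excess of $J$ over its minimum controls the scalar excess in every component.

**Proposition 2.** *Fix $K>0$, a deterministic $D=o(\sqrt N)$, and any sequence $u^\dagger$. Then*

$$Q_{Y_j}(u_j)-\min Q_{Y_j}\le e+o(L),\qquad\text{where } e=\min_vJ(u,v)-\min J,$$

*uniformly over all $j$, all $0\le\alpha\le KL^{1-p/2}$, and all $u$ with $\|u-u^\dagger\|\le D$ and $e\le L$.*

*Proof.* We may assume $D\ge L^2$. Choose integers $n\le L^2$ with $n/L\to\infty$ and $nD/\sqrt N=o(L)$. Fix $\lfloor N/n\rfloor$ disjoint blocks of $n$ indices.

Given $u$, let $v$ minimize $J(u,\cdot)$. Put $d=u^\dagger-u$ and $h=d+v^\dagger-v$. By (10), $c_0\|v-v^0\|_\nu^\nu\le\frac12\|Td\|^2$. With Lemma 4, this gives

$$\|h-h^0\|=o(\sqrt N),\qquad\|h\|_\infty\le CD. \tag{11}$$

*Step 1: changes that preserve the norm.* For a block $P$ and $j\notin P$, put $B=P\cup\{j\}$ and

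$$F(z)=\inf_{\|d'\|\le D}\Big\{E_B(z+T_{B^c}d')+\alpha\|u^\dagger_{B^c}-d'\|_p^p\Big\}-\langle r_B,z\rangle.$$

This function is independent of $T_B$. For each $d'$, the gradient in $z$ of the whole expression has norm at most $\|z+T_{B^c}d'\|$. So, when $\|T_{B^c}\|\le C$, the function $F$ is $O(D)$-Lipschitz on a ball whose radius is any fixed multiple of $D$. Extend it from that ball with the same Lipschitz constant.

Apply Lemma 5 with $X=T_B$ and $h_0=h_j$, for all $P$, all $j$, and all $\alpha$ in a grid of spacing $N^{-3}$. The resulting error is $O(nD/\sqrt N)=o(L)$. The bound extends to all $\alpha$, because $F-\alpha\|u^\dagger_{B^c}\|_p^p$ is $N^2$-Lipschitz in $\alpha$.

Write $g_l=\langle t_l,r_B\rangle$ for $l\in B$, and

$$C_B(u,v)=\sum_{l\in B}\big(g_lh_l+\alpha|u_l|^p+\rho(v_l)\big).$$

Then $J(u,v)\ge F(T_Bh_B)+C_B(u,v)$. For any other values $(u'_B,v'_B)$, with corresponding $h'_B$, we have $\min J\le F(T_Bh'_B)+C_B(u',v')$. Consequently

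$$C_B(u,v)\le C_B(u',v')+e+o(L), \tag{12}$$

provided that $\|h_B'\|=\|h_B\|$ and that $\|h_P\|$ and $\|h_B-h'_B\|$ are $O(\sqrt n)$.

*Step 2: a block that absorbs changes of norm.* For $\lambda>0$, let

$$H_\lambda(x,g)=\arg\min_t\Big\{gt+\rho(x-t)+\frac\lambda2t^2\Big\}=x-\operatorname{prox}_{\rho/\lambda}(x+g/\lambda).$$

This function is continuous in $\lambda$ and Lipschitz in $(x,g)$. Put $s(\lambda)=\mathbb EH_\lambda(V,\kappa\tau G)^2$, so that $s(\kappa)=\mathbb EH^2$.

The function $s$ is strictly decreasing. Indeed, for $\lambda<\lambda'$, adding the two minimality inequalities gives $H_{\lambda'}^2\le H_\lambda^2$, with equality only if $H_{\lambda'}=H_\lambda$. For each $x$, pick $t\ne0$ such that $\rho$ is differentiable at $x-t$. At $g=\rho'(x-t)-\lambda t$ we have $H_\lambda=t\ne H_{\lambda'}$, and the two functions then differ on an interval of values of $g$.

Fix $0<\zeta<\kappa/2$. For any fixed block $P$, in probability,

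$$\frac{\|h_P^0\|^2}n\to s(\kappa),\qquad \frac1n\sum_{l\in P}(G_l^P)^2\to1,\qquad \frac1n\sum_{l\in P}H_{\kappa\pm\zeta}(v_l^\dagger,\kappa\tau G_l^P)^2\to s(\kappa\pm\zeta).$$

The last two limits are laws of large numbers. The first holds because $h^0$ is exchangeable and its empirical law converges in $W_2$. By Markov's inequality, w.h.p. at least half of the blocks satisfy all these relations up to $o(1)$.

By (11), for any $u$ and $j$ under consideration, one of these blocks avoids $j$ and satisfies $\|d_P\|+\|h_P-h_P^0\|=o(\sqrt n)$. Use this block, and set $h_l(\lambda)=H_\lambda(v_l^\dagger+d_l,g_l)$ for $l\in P$. By Lemma 4, $\|g_P-\kappa\tau G^P\|=o(\sqrt n)$. Hence, for some $c_\zeta>0$,

$$\|h_P(\kappa+\zeta)\|^2\le\|h_P\|^2-c_\zeta n,\qquad\|h_P(\kappa-\zeta)\|^2\ge\|h_P\|^2+c_\zeta n.$$

Now take any $(u'_j,v'_j)$ for which $|h_j'-h_j|\le\sqrt n$ and $\omega=(h_j')^2-h_j^2$ satisfies $|\omega|\le c_\zeta n$. By continuity, there is $\lambda\in[\kappa-\zeta,\kappa+\zeta]$ with $\|h_P(\lambda)\|^2=\|h_P\|^2-\omega$. Keep $u'_P=u_P$, and choose $v'_P$ so that $h'_P=h_P(\lambda)$. Then (12) applies. By the minimality of $H_\lambda$, the contribution of $P$ to $C_B$ rises by at most $\lambda\omega/2$. We obtain

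$$\begin{aligned}&g_jh_j+\tfrac\kappa2h_j^2+\alpha|u_j|^p+\rho(v_j)\\&\qquad\le g_jh'_j+\tfrac\kappa2(h_j')^2+\alpha|u'_j|^p+\rho(v'_j)+\tfrac\zeta2|\omega|+e+o(L).\end{aligned} \tag{13}$$

*Step 3: the scalar problem.* By Lemma 4, $g_j=\kappa\tau G_j+o(\sqrt L)=O(\sqrt L)$. Suppose $|h_j|>K_1\sqrt L$. Keep $v_j'=v_j$, and choose $u'_j$ so that $h'_j$ has the sign of $h_j$ and $\omega=-K_1^2L$. Then $|u_j'-u_j|=|h_j'-h_j|\le K_1\sqrt L$, and (13) yields

$$\kappa K_1^2/4\le CK_1+KK_1^p+2.$$

This is false for a large constant $K_1$ independent of $\zeta$. Thus $|h_j|\le K_1\sqrt L$.

Next let $u_j'$ minimize $Q_{Y_j}$. Comparison with $t=Y_j$ gives $\frac{\bar\kappa}2(Y_j-u_j')^2\le\alpha|Y_j-u_j'|^p$, so $|Y_j-u'_j|=O(\sqrt L)$. Take $v'_j=S(Y_j-u'_j)$. Then $h_j'=O(\sqrt L)$, and (13) applies with $\omega=O(L)$.

Complete the squares in (13). Since $v_j^\dagger$ is bounded,

$$h_j+g_j/\kappa=Y_j-u_j-v_j+o(\sqrt L),$$

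and likewise with primes. With $\mathcal M(x)=\min_t\{\frac\kappa2(x-t)^2+\rho(t)\}$, we get

$$\mathcal M(Y_j-u_j)+\alpha|u_j|^p\le\mathcal M(Y_j-u'_j)+\alpha|u'_j|^p+e+C\zeta L+o(L).$$

The substitution $t=x\theta$, $0\le\theta\le1$, shows that $\mathcal M(x)/x^2\to\bar\kappa/2$ as $|x|\to\infty$. By subadditivity of $|\cdot|^p$, the last inequality therefore forces $|Y_j-u_j|=O(\sqrt L)$. We can then replace $\mathcal M(x)$ by $\bar\kappa x^2/2$ on both sides, at a cost $o(L)$. Since $\zeta$ is arbitrary, the proposition follows. ∎

### 3.3 The support of a minimizer

It remains to check that minimizers lie in the region covered by Proposition 2.

**Lemma 6.** *Let $u^\dagger$ be $k$-sparse. Then $\|\hat u-u^\dagger\|=o(\sqrt N)$, uniformly over $\alpha\le KL^{1-p/2}$ and all minimizers for which $\alpha\ge L^{1/4}$ or $\operatorname{supp}\hat u=\Gamma$.*

*Proof.* Put $d=u^\dagger-\hat u$, $w=\hat v-v^0$ and $x=\|d\|/\sqrt N$, and assume $d\ne0$. By subadditivity, $\|u^\dagger\|_p^p-\|\hat u\|_p^p\le2\|d_\Gamma\|_p^p-\|d\|_p^p$. Also,

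$$\alpha\|d_\Gamma\|_p^p\le K(kL)^{1-p/2}\|d\|^p=o(N)\,x^p.$$

So (10) gives

$$\tfrac12\|T(d-w)\|^2+c_0\|w\|_\nu^\nu+\alpha\|d\|_p^p\le|\langle r,Td\rangle|+o(N)\,x^p. \tag{14}$$

Using $\|r\|\le C\sqrt N$ and $\|w\|_\nu^\nu\ge\|w\|^2-N$, we deduce

$$c\|Td\|^2+\alpha\|d\|_p^p\le CN+o(N)\,x^p. \tag{15}$$

Fix a small $c_2>0$. Suppose first that more than $c_1N$ entries of $d$ exceed $c_2x$ in modulus. Then $d$ is not $k$-sparse, so $\alpha\ge L^{1/4}$, and (15) gives $x^p=O(L^{-1/4})$. This is impossible for $p=0$ and proves the claim for $p>0$.

Otherwise, $d$ is within $c_2\|d\|$ of a $c_1N$-sparse vector, and (4) gives $\|Td\|\ge\|d\|/4$. By (15), $x=O(1)$, and either $\|d\|_p^p=o(N)$ or $\|d\|_0\le k$. In both cases only $o(N)$ entries of $d$ exceed any fixed positive level. Hence $\|d\|_{4/3}=o(N^{3/4})$. Lemma 4 shows that $\|T^\top r\|_4=O(N^{1/4})$ in probability. By Hölder's inequality, the right side of (14) is $o(N)$. Thus $\|w\|$ and $\|T(d-w)\|$ are $o(\sqrt N)$, and so are $\|Td\|$ and $\|d\|$. ∎

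*Proof of Theorem 1.* For all minimizers covered by Lemma 6 and all $j$, we claim that

$$\hat u_j=0\ \Rightarrow\ |Y_j|\le\vartheta+o(\sqrt L),\qquad \hat u_j\ne0\ \Rightarrow\ |Y_j|\ge\vartheta-o(\sqrt L). \tag{16}$$

The first implication follows from (9) and Proposition 2 with $e=0$.

For the second, suppose that $\hat u_j\neq0$ and $\vartheta-|Y_j|\ge\zeta\sqrt L$, with $0<\zeta\le1$ fixed. Move $\hat u_j$ away from zero by $s=\bar\kappa\zeta\sqrt L/2$. The derivative of $J$ along this move vanishes at its start, and the penalty is concave along it. Hence $J$ rises by at most $s^2\|t_j\|^2/2\le s^2$. Proposition 2 and (9), applied to the new point, give $2s^2\le s^2+o(L)$. This contradiction proves (16).

In part 1, $\alpha$ is a constant multiple of $L^{1-p/2}$, so Lemma 6 covers every minimizer. By Lemma 4,

$$\max_{j\notin\Gamma}|Y_j|\le\tau\sqrt{2L}+o(\sqrt L),\qquad\min_{j\in\Gamma}|Y_j|\ge A\sqrt{2L}-o(\sqrt L).$$

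Thus (16) gives $\operatorname{supp}\hat u=\Gamma$.

In part 2, choose $K$ so large that at $\alpha_1=KL^{1-p/2}$ we have $\vartheta\ge\max_j|Y_j|+\sqrt L$ w.h.p. By (16), every minimizer at $\alpha_1$ has $\hat u=0$. The same then holds for all larger $\alpha$.

For $\alpha\le\alpha_1$, any minimizer with support $\Gamma$ satisfies (16). However, Lemma 4 provides $j\notin\Gamma$ and $i\in\Gamma$ with

$$|Y_j|=\tau\sqrt{2L}+o(\sqrt L),\qquad Y_i=A\sqrt{2L}-(\tau-A)\sqrt{2\log k}+o(\sqrt L).$$

Here $|Y_i|\le\max(A,\tau-A)\sqrt{2L}+o(\sqrt L)$. So $\hat u_j=0$ and $\hat u_i\neq0$ contradict (16). ∎

## 4 Optimality among all decoders

**Theorem 2.** *Assume (LC).*

1. *Let $0<A<\tau_*$, let $\Gamma$ be uniformly distributed among the sets of size $k$, and let $u^\dagger=Aa_N\mathbf 1_\Gamma$. Then $\mathbb P(\hat\Gamma(T,y)=\Gamma)\to0$ for every decoder $\hat\Gamma$, even one that knows $A$, $k$, $\Delta$ and the law of $V$.*
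2. *Let $A>\tau_*$. There is a penalty of the form (8) such that, for every $p\in[0,1]$, a suitable $\alpha$, and every sequence $u^\dagger\in\Sigma(A)$, w.h.p. all minimizers of $J$ have $\operatorname{supp}\hat u=\Gamma$.*

Part 2 follows from Proposition 1 and Theorem 1. For part 1 we first treat noise with a small Gaussian component. We then reduce bounded noise to that case.

### 4.1 Likelihood ratios along random directions

Call a random vector $Z\in\mathbb R^m$ *regular* if it has a log-concave density $f=e^{-W}$ and is the sum of $Z_0\sim\mathcal N(0,L^{-3}I)$ and an independent vector. Put

$$\psi=\nabla W(Z),\qquad\mathcal I=\|\psi\|^2/m.$$

Differentiation of the Gaussian convolution gives $\psi=L^3\,\mathbb E[Z_0\mid Z]$ and $0\preceq\nabla^2W\preceq L^3I$. By Jensen's inequality,

$$\mathbb E\exp\big(m\mathcal I/(4L^3)\big)\le2^{m/2}. \tag{17}$$

**Lemma 7.** *Let $Z$ be regular, and let $t\sim\mathcal N(0,I/m)$ be independent of $Z$. Outside a set of values of $Z$ of probability $O(N^{-1/10})$, we have $\mathcal I\le2L^3$ and, with conditional probability at least $1-N^{-10}$,*

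$$\sup_{|s|\le L}\Big|W(Z+st)-W(Z)-s\langle\psi,t\rangle-\tfrac12\mathcal Is^2\Big|\le N^{-1/10}.$$

*Proof.* By (17), $\mathcal I\le2L^3$ except with exponentially small probability. Condition on such a $Z$, and put $\mathcal D(x)=W(Z+x)-W(Z)-\langle\psi,x\rangle\ge0$.

Fix $|s|\le L$. The function $t\mapsto\mathcal D(st)$ is $2L^5$-Lipschitz on $\|t\|\le2$. Gaussian concentration gives a number $b(s)=O(L^5)$, depending on $Z$, such that

$$\mathbb P_t\big(|\mathcal D(st)-b(s)|>N^{-1/4}\big)\le e^{-N^{1/3}}.$$

Since $\mathcal D\ge0$ and $\mathbb E_te^{-2s\langle\psi,t\rangle}\le e^{4L^5}$, the Cauchy–Schwarz inequality shows that the exceptional event is negligible in the average

$$\mathbb E_t\,\frac{f(Z+st)}{f(Z)}=\mathbb E_t\,e^{-s\langle\psi,t\rangle-\mathcal D(st)}=e^{\mathcal Is^2/2-b(s)}\big(1+O(N^{-1/4})\big). \tag{18}$$

On the other hand, the expected distance of the left side of (18) from 1 equals $\|f*\mathcal N(0,s^2I/m)-f\|_{L^1}$. By regularity and Pinsker's inequality, this is at most

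$$\big\|\mathcal N(0,(L^{-3}+s^2/m)I)-\mathcal N(0,L^{-3}I)\big\|_{L^1}\le CL^5/\sqrt m.$$

Markov's inequality gives $b(s)=\mathcal Is^2/2+O(N^{-1/5})$, except with probability $O(L^5N^{-3/10})$.

Take a union bound over a grid of spacing $N^{-1/8}$ in $[-L,L]$. For $\|t\|\le2$, the function $s\mapsto\mathcal D(st)-\mathcal Is^2/2$ is $6L^4$-Lipschitz on this interval. This extends the bound to all $s$. ∎

**Lemma 8.** *Let $\Lambda$ be a set of $\lfloor N/L\rfloor$ indices, and let $\Gamma$ be a uniformly random subset of $\Lambda$ of size $k$. A decoder observes $T_\Lambda$, side information $\mathcal S$, and*

$$Aa_N\sum_{j\in\Gamma}t_j+Z,$$

*where $(Z,\mathcal S)$ is independent of $(T_\Lambda,\Gamma)$. Suppose that w.h.p. the conditional law of $Z$ given $\mathcal S$ is regular, and that the corresponding $\mathcal I$ tends to $\tau^{-2}$ in probability. If $0<A<\tau$, the probability of recovering $\Gamma$ tends to zero.*

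*Proof.* Maximum likelihood is optimal under the uniform prior. So it suffices to find, w.h.p., a set more likely than $\Gamma$.

Exchanging $i\in\Gamma$ with $j\in\Lambda\setminus\Gamma$ changes the negative log-likelihood by $W(Z+Aa_N(t_i-t_j))-W(Z)$. Apply Lemma 7 to the vectors $(t_i-t_j)/\sqrt2$ and take a union bound. Uniformly over all pairs, the change equals

$$Aa_N\langle\psi,t_i-t_j\rangle+A^2a_N^2\,\mathcal I+o(1).$$

Given $(Z,\mathcal S,\Gamma)$, the numbers $\langle\psi,t_l\rangle$, $l\in\Lambda$, are independent $\mathcal N(0,\mathcal I)$ variables. Choose the smallest inside $\Gamma$ and the largest outside. The change becomes $a_N^2\big(A^2/\tau^2-A/\tau+o(1)\big)$, which is negative. ∎

### 4.2 The Fisher information of folded noise

**Lemma 9.** *Let $V'$ be bounded and satisfy (LC). Let $T'$ consist of $N'$ columns of $T$, with $m/N'\to\delta'\in(0,1)$, and let $\tau_*'$ solve (3) for $(V',\delta')$. Let $v$ have independent entries distributed as $V_N=V'+G/L$, and put $Z=T'v+\xi$. Then w.h.p. $Z$ is regular given $T'$, and $\mathcal I\to(\tau_*')^{-2}$ in probability.*

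*Proof.* Let $\Omega$ be the event that $\|T'\|\le C$ and that $T'$, with any one column removed, has smallest singular value at least $c$. Its complement has exponentially small probability.

Write $Z=\tilde Z+v_1t_1$, and mark the quantities belonging to $\tilde Z$ by a tilde. On $\Omega$, both $Z$ and $\tilde Z$ are regular given $T'$. Indeed, linear images and convolutions preserve log-concavity, and the Gaussian parts have covariance at least $c^2L^{-2}I$. Let $\chi$ be a Lipschitz function on $[0,\infty)$ that is constant for large arguments.

*Step 1: an approximate identity.* Given $T'$ in $\Omega$, integration by parts yields $\mathbb E\langle\psi,Z\rangle=m$ and

$$\mathbb E(\langle\psi,Z\rangle-m)^2=m+\mathbb E\langle Z,\nabla^2W(Z)Z\rangle\le CL^3m.$$

Also $\mathbb E[\xi\mid Z,T']=\Delta\psi$. Expand $Z=\sum_jv_jt_j+\xi$ and use the symmetry between the columns. This gives

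$$\mathbb E\Big[\mathbf 1_\Omega\,\chi(\mathcal I)\Big(\frac{N'}mv_1\langle\psi,t_1\rangle+\Delta\mathcal I-1\Big)\Big]\to0. \tag{19}$$

*Step 2: removing one column.* The score of an independent sum satisfies $\psi=\mathbb E[\tilde\psi\mid Z,T']$. Hence, given $T'$ in $\Omega$,

$$\mathbb E\|\tilde\psi-\psi\|^2\le\mathbb E\|\nabla\tilde W(\tilde Z)-\nabla\tilde W(Z)\|^2\le CL^6. \tag{20}$$

Put $g=\langle\tilde\psi,t_1\rangle$ and $Y=v_1+g/\tilde{\mathcal I}$. Given $\tilde{\mathcal I}$, the variable $Y$ is an observation of $v_1$ in independent Gaussian noise of variance $1/\tilde{\mathcal I}$.

Let $\mu_N$ be the law of $V_N$. Then

$$f(Z+st_1)=\int\tilde f\big(\tilde Z+(v_1+s-x)t_1\big)\,\mu_N(dx).$$

Except with probability $O(N^{-1/10})$, the conclusion of Lemma 7 holds for $(\tilde Z,t_1)$, and $|v_1|\le C$ and $|g|\le CL^2$. Uniformly for $|s|\le1$ we then have

$$W(Z+st_1)=\text{const}-\log\int e^{-\tilde{\mathcal I}(Y+s-x)^2/2}\,\mu_N(dx)+O(N^{-1/10}). \tag{21}$$

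To justify this, use Lemma 7 on $|x|\le L/2$. After division by $\tilde f(\tilde Z)$, this range contributes at least $e^{-CL^3}$. For $|x|>L/2$, convexity bounds both the true integrand and its quadratic approximation by $e^{CL^2|x|}$. The density of $\mu_N$ there is at most $Le^{-L^2x^2/4}$. So these tails contribute at most $e^{-cL^4}$.

The two functions of $s$ compared in (21) have second derivatives $O(L^3)$. Difference quotients with step $N^{-1/20}$ therefore give

$$\langle\psi,t_1\rangle=U+O(L^3N^{-1/20}),\qquad U=\tilde{\mathcal I}\big(Y-\mathbb E[v_1\mid Y,\tilde{\mathcal I}]\big). \tag{22}$$

*Step 3: the fixed point.* Let $G'/L$ be the Gaussian part of $v_1$. Integration by parts in $G'$ shows that

$$\langle\psi,t_1\rangle=L\,\mathbb E[G'\mid Z,T'],\qquad U=L\,\mathbb E[G'\mid Y,\tilde{\mathcal I}].$$

Together with (17), this bounds all fixed moments of the variables in (19) and (22) by powers of $L$. The errors and exceptional probabilities from Step 2 are bounded by negative powers of $N$. We may thus substitute $U$ and $\tilde{\mathcal I}$ in (19). We may also replace $\Omega$ by the event $\tilde\Omega$ that $T'$ without its first column has smallest singular value at least $c$.

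Let $\operatorname{mmse}_N$ and $\Theta_N$ be the functions of Section 2.2 for $(V_N,\delta')$. By orthogonality, $\mathbb E[v_1U\mid\tilde{\mathcal I},\tilde\Omega]=\tilde{\mathcal I}\operatorname{mmse}_N(\tilde{\mathcal I}^{-1/2})$. Hence

$$\mathbb E\big[\mathbf 1_{\tilde\Omega}\,\chi(\tilde{\mathcal I})\big(\Theta_N(\tilde{\mathcal I})-1\big)\big]\to0.$$

By Lemma 2, $\Theta_N$ is nondecreasing. It converges pointwise to a strictly increasing function that equals 1 at $s_*=(\tau_*')^{-2}$.

For small $\zeta>0$, choose $\chi$ nondecreasing, zero on $[s_*-\zeta,s_*+\zeta]$, and equal to $\pm1$ outside $[s_*-2\zeta,s_*+2\zeta]$. Then $\chi\cdot(\Theta_N-1)\ge c|\chi|$ for large $N$. It follows that $\tilde{\mathcal I}\to s_*$ in probability, and by (20) also $\mathcal I\to s_*$. ∎

### 4.3 Reduction of bounded noise to regular noise

*Proof of Theorem 2, part 1.* Fix a small $\zeta>0$, and put

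$$V'=(1-\zeta)V,\qquad N'=\lfloor(1-3\zeta)N\rfloor,\qquad\delta'=\delta/(1-3\zeta)<1.$$

As $\zeta\to0$, the function $\Theta$ for $(V',\delta')$ converges pointwise to the strictly increasing function $\Theta$ for $(V,\delta)$. So we may assume $A<\tau_*'$.

Let $f_V$ be the density of $V$, with support $[-\eta,\eta]$. It is nonincreasing in $|x|$, so the density of $V'$ is at most $f_V/(1-\zeta)$. It is also positive and continuous on $(-\eta,\eta)$. Therefore, on the interval $|x|\le(1-\zeta/2)\eta$, the density of $V_N=V'+G/L$ is at most $(1+o(1))f_V/(1-\zeta)$. The mass of $V_N$ outside this interval is at most $2e^{-cL^2}$.

Let $\bar\mu_N$ be the law of $V_N$ conditioned on this interval. For large $N$, the law of $V$ dominates $(1-2\zeta)\bar\mu_N$. Each $v_j^\dagger$ can thus be generated by a coin toss: with probability $1-2\zeta$ it is drawn from $\bar\mu_N$, and otherwise from a remainder law.

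Give the decoder a uniformly random set $\Lambda\supset\Gamma$ of size $\lfloor N/L\rfloor$, together with all the coins. W.h.p. at least $N'$ entries outside $\Lambda$ were drawn from $\bar\mu_N$. Reveal every entry of $v^\dagger$ except the first $N'$ of these. Extra information can only raise the best probability of success.

The decoder can subtract the revealed noise from $y$. Replacing the law $\bar\mu_N$ of the hidden entries by $\mu_N$ changes probabilities by at most $2Ne^{-cL^2}=o(1)$. Given $\Lambda$, we are now in the setting of Lemma 8, with the noise of Lemma 9. Since $A<\tau_*'$, the probability of success tends to zero. ∎

## 5 Consequences for the choice of penalties and parameters

### 5.1 Comparison with mono-penalty regularization

**Theorem 3.** *Let $0<A<\tau_{\rm fold}$, $u^\dagger=Aa_N\mathbf 1_\Gamma$ and $p\in[0,1]$. For every deterministic sequence $\alpha\ge0$, the probability that all minimizers of $\frac12\|Tu-y\|^2+\alpha\|u\|_p^p$ have support $\Gamma$ tends to zero.*

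*Proof.* By symmetry we may take $\Gamma$ uniformly random in a fixed set $\Lambda$ of size $\lfloor N/L\rfloor$. If all minimizers have support $\Gamma$, so do all minimizers among the vectors supported in $\Lambda$. These are computed from $(T_\Lambda,y)$ alone.

Apply Lemma 8 with side information $\mathcal S=v^\dagger$ and with $Z=T_{\Lambda^c}v^\dagger_{\Lambda^c}+\xi$. The observations in that lemma determine $y$. Given $v^\dagger$, the vector $Z$ is white Gaussian noise of variance $\tau_{\rm fold}^2+o(1)$. So it is regular, and $\mathcal I\to\tau_{\rm fold}^{-2}$. ∎

Under (LC) there is therefore a whole range of amplitudes, $\tau_*<A<\tau_{\rm fold}$, in which a convex multi-penalty functional succeeds and mono-penalty regularization fails for every $p\in[0,1]$.

### 5.2 The choice of $q$

Let $\tau_q$ be the infimum of $\tau_\rho$ over the penalties $\rho(t)=\beta|t|^q$, $\beta>0$. The following proposition is proved in Appendix A.

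**Proposition 3.** *Assume (LC) and $\Delta=0$, and fix $2\le q<\infty$.*

1. *For every $\delta$, we have $\tau_2^2=\sigma^2(1/\delta-1)$ and $\tau_q>\tau_*$.*
2. *As $\delta\to0$,*
$$\tau_q^2=\sigma^2(1/\delta-\gamma_q)+o(1),\qquad\tau_*^2=\sigma^2(1/\delta-1)+o(1),$$
*where*
$$\gamma_q=\frac{\big(\mathbb E|G|^{q/(q-1)}\big)^2}{\mathbb E|G|^{2/(q-1)}}$$
*decreases strictly from $\gamma_2=1$ to the limit $2/\pi$.*
3. *Let $V$ be uniform on $[-1,1]$. As $\delta\to1$,*
$$\tau_q\sim\sqrt{\frac{1-\delta}{2q-1}},\qquad\tau_*\sim\frac{1-\delta}{\int_{\mathbb R}\varphi^2/\Phi},$$
*where $\varphi$ and $\Phi$ are the standard normal density and distribution function.*

Part 2 agrees with the ranking in support recovery found in [1]. Under strong undersampling, $q=2$ beats each fixed larger exponent and is asymptotically as good as any decoder. Part 3 shows that this ranking is not universal. Under mild undersampling of uniform noise, larger exponents are better, and each fixed finite exponent loses an unbounded factor against the penalties (8).

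### 5.3 Resulting guideline

For entries of size at least $Aa_N$ and noise satisfying (LC), the results give the following procedure.

1. Solve (3). If $A<\tau_*$, more measurements are needed, whatever the decoder.
2. If $A>\tau_*$, choose $\tau_*<\tau<\min(A,\tau_{\rm fold})$ and use the penalty (8). For small $\delta$ and $\Delta=0$, the penalty $\beta t^2$ with small $\beta$ is nearly as good.
3. Choose $A'\in(\tau_\rho,A)$ and $\alpha=\bar\kappa\,(A'\sqrt{2\log N}/c_p)^{2-p}$. This formula does not involve $k$.

The choice $p=1$ gives a convex problem and loses nothing in the threshold. For $p<1$ our theorems concern global minimizers, and we do not claim that alternating thresholding finds them. The advantage of $0<p<1$ observed in [1] is not visible at leading order when $k=o(N/\log N)$. Larger sparsity levels and non-Gaussian matrices are not treated here.

## Appendix A. Calculations for the $\ell_q$ penalties

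For $c>0$, let $S_c$ be the inverse of $t\mapsto t+c\operatorname{sgn}(t)|t|^{q-1}$, and put $\mathcal R=\mathbb E(S_c(V+\tau G)-V)^2$. By (6), with $c=q\beta/\kappa$, a value $\tau$ is attained for some $\beta$ exactly when there is $c$ with

$$\mathcal R=\delta\tau^2,\qquad\mathbb ES_c'(V+\tau G)<\delta. \tag{23}$$

For $\tau<\tau_{\rm fold}$, the equality may be relaxed to $\mathcal R\le\delta\tau^2$. Indeed, as $c$ increases, $S_c'$ decreases pointwise and $\mathcal R$ tends to $\sigma^2>\delta\tau^2$.

*Part 1.* For $q=2$ we have $S_c(x)=\theta x$. Then (23) reads $\tau^2=\sigma^2(1-\theta)^2/(\delta-\theta^2)$ with $0<\theta<\delta$. This expression decreases to $\sigma^2(1-\delta)/\delta$ as $\theta\uparrow\delta$.

Suppose $\tau_q=\tau_*$. Passing to a limit $c\in[0,\infty]$ gives $\mathcal R=\operatorname{mmse}(\tau_*)$, and hence $S_c=\pi_{\tau_*}$. This is impossible, because $\pi_{\tau_*}$ is bounded and nonzero, while $S_c$ is unbounded or zero.

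*Part 2.* As $\delta\to0$, equation (3) gives $\tau_*\to\infty$. So $\delta\tau^2\to\sigma^2$ uniformly for $\tau\in[\tau_*,\tau_{\rm fold}]$.

Put $\phi(x)=S_c(\tau x)$. This odd function is increasing and concave for $x>0$, so $\min(x,1)\le\phi(x)/\phi(1)\le\max(x,1)$ there. Given $V$, the density of $G+V/\tau$ relative to that of $G$ is $\exp(xV/\tau-V^2/(2\tau^2))$. Expanding it gives, uniformly in $c$,

$$\sigma^2-\mathcal R=(2+o(1))\frac{\sigma^2}\tau\,\mathbb E[G\phi(G)]-(1+o(1))\,\mathbb E\phi(G)^2,\qquad\mathbb ES_c'=\frac{1+o(1)}\tau\,\mathbb E[G\phi(G)].$$

If $\mathcal R\le\sigma^2$, then $z=\tau\phi(1)$ is bounded. For bounded $z$, the equation $c\,\phi(x)^{q-1}=\tau x-\phi(x)$, $x>0$, shows that $\phi/\phi(1)$ tends to $\phi_0(x)=\operatorname{sgn}(x)|x|^{1/(q-1)}$. Therefore

$$\tau^2(\sigma^2-\mathcal R)=2\sigma^2z\,\mathbb E[G\phi_0(G)]-z^2\,\mathbb E\phi_0(G)^2+o(1).$$

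The maximum over $z$ is $\gamma_q\sigma^4+o(1)$. At the maximizing $z$ we have $\mathbb ES_c'\sim\gamma_q\delta$. The condition $\mathcal R\le\delta\tau^2$ reads

$$\tau^2(\sigma^2-\mathcal R)\ge\delta\tau^2(\tau_{\rm fold}^2-\tau^2).$$

Hence $\tau_{\rm fold}^2-\tau_q^2\to\gamma_q\sigma^2$ whenever $\gamma_q<1$. The case $q=2$ is covered by part 1.

With $s=1/(q-1)$ and $M(s)=\log\mathbb E|G|^s$, we have $\log\gamma_q=2M(1+s)-M(2s)$. Strict convexity of $M$ makes this strictly increasing on $0<s\le1$. The endpoint values of $\gamma_q$ are $2/\pi$ and $1$.

Finally, $\pi_\tau'=\mathcal V/\tau^2$ gives $\tau\pi_\tau(\tau x)\to\sigma^2x$, with the bound $\eta^2|x|$. So $\sigma^2-\operatorname{mmse}(\tau)\sim\sigma^4/\tau^2$, and (3) gives the expansion of $\tau_*^2$.

*Part 3.* Put $D_c(x)=x-S_c(x)$, $e=1-\delta$ and $s=\mathbb ED_c'$, with all expectations taken at $x=V+\tau G$. Gaussian integration by parts gives $\mathcal R=\tau^2-2\tau^2s+\mathbb ED_c^2$. The relaxed conditions (23) become

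$$\mathbb ED_c^2\le\tau^2(2s-e),\qquad s>e.$$

If $\tau\to0$, these force $c\to0$. As $(\tau,c)\to0$, dominated convergence gives

$$\frac{\mathbb ED_c^2}{s^2}\to\frac{\mathbb E|V|^{2q-2}}{\big((q-1)\,\mathbb E|V|^{q-2}\big)^2}=\frac1{2q-1}.$$

Since $s^2/(2s-e)\ge e$, we get $\tau_q^2\ge(1-o(1))\,e/(2q-1)$. Conversely, for $\tau^2=(1+\zeta)e/(2q-1)$ with $\zeta>0$, choose $c$ so that $s=e+e^2$. Then $c\to0$, and both conditions hold for small $e$.

For $\tau_*$, let $f_\tau(x)=\frac12\big[\Phi((x+1)/\tau)-\Phi((x-1)/\tau)\big]$ be the density of $V+\tau G$. The identity $\pi_\tau(x)=x+\tau^2f_\tau'(x)/f_\tau(x)$ gives

$$1-\frac{\operatorname{mmse}(\tau)}{\tau^2}=\tau^2\int\frac{(f_\tau')^2}{f_\tau}.$$

Substitute $x=1+\tau z$ on $x>0$ and use symmetry. Dominated convergence shows that the right side is asymptotic to $\tau\int\varphi^2/\Phi$ as $\tau\to0$. At $\tau=\tau_*\le\tau_2\to0$, the left side equals $1-\delta$. ∎

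## References

1. V. Naumova and S. Peter. Minimization of multi-penalty functionals by alternating iterative thresholding and optimal parameter choices. *Inverse Problems* 30, 2014. arXiv:1403.6718.
2. S. Aeron, V. Saligrama and M. Zhao. Information theoretic bounds for compressed sensing. *IEEE Trans. Inform. Theory* 56, 2010.
3. E. Arias-Castro and Y. C. Eldar. Noise folding in compressed sensing. *IEEE Signal Process. Lett.* 18, 2011.
4. M. Artina, M. Fornasier and S. Peter. Damping noise-folding and enhanced support recovery in compressed sensing. *IEEE Trans. Signal Process.* 63, 2015.
5. M. Grasmair and V. Naumova. Conditions on optimal support recovery in unmixing problems by means of multi-penalty regularization. *Inverse Problems* 32, 2016.
6. M. Grasmair, T. Klock and V. Naumova. Adaptive multi-penalty regularization based on a generalized Lasso path. *Appl. Comput. Harmon. Anal.* 49, 2020.
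7. Ž. Kereta, J. Maly and V. Naumova. Computational approaches to non-convex, sparsity-inducing multi-penalty regularization. *Inverse Problems* 37, 2021.
8. V. Chernozhukov, C. Hansen and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.* 45, 2017.
9. C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.* 46, 2018.
10. P. Ji and J. Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* 40, 2012.
11. S. Roy, A. Tewari and Z. Zhu. High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.
12. D. Guo and S. Verdú. Randomly spread CDMA: asymptotics via statistical physics. *IEEE Trans. Inform. Theory* 51, 2005.
13. G. Reeves and H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* 65, 2019.
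14. J. Barbier, N. Macris, M. Dia and F. Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. *IEEE Trans. Inform. Theory* 66, 2020.
15. R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* 59, 2011.
16. M. Advani and S. Ganguli. Statistical mechanics of optimal convex inference in high dimensions. *Phys. Rev. X* 6, 2016.
17. M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50, 2022.
18. N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170, 2018.
19. P. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.* 51, 2023.
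20. P.-R. Loh et al. Efficient Bayesian mixed-model analysis increases association power in large cohorts. *Nature Genetics* 47, 2015.
21. G. Schechtman. A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, 1989.
22. C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT*, 2015.
23. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
24. S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
25. D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* 57, 2011.
26. H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.
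27. A. Montanari, F. Ruan, Y. Sohn and J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.
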